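# Concentration of Q-Learning: Sharp Maximal Bounds and Impossibility Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the concentration bound for Q-learning of Chen, Maguluri and Zubeldia can be improved. Consider a discounted Markov decision process with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, and i.i.d. samples that hit each state-action pair with probability at least $\mu$. We show that the worst-case number of samples Q-learning needs to reach $\ell_\infty$-error $\epsilon$ with probability $1-\delta$ is, up to universal constants,
$$\frac{H^4\log A+H^3\log(S/\delta)}{\mu\,\epsilon^2}.$$
The lower bound holds for every deterministic stepsize sequence, even one tuned to $\epsilon$ and $\delta$. The upper bound is attained by a sequence that depends on neither, and it has a maximal version covering the whole trajectory. Thus the extra factor of $H$ that separates Q-learning from the minimax rate multiplies only $\log A$, and unmodified Q-learning is minimax optimal whenever $\log(S/\delta)\ge H\log A$. The upper bound follows from a linear recursion for coordinatewise moment-generating functions. The lower bound follows from a Rademacher process indexed by action sequences chosen in hindsight.

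## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is a standard example of stochastic approximation (SA) under a contraction in a non-Euclidean norm. Consider a Markov decision process (MDP) with $S$ states, $A$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The optimal Q-function is the unique solution of
$$Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$
Given a sampled transition $(s_k,a_k,s_k')$, Q-learning changes one entry of its estimate:
$$Q_{k+1}(s_k,a_k)=(1-\alpha_k)Q_k(s_k,a_k)+\alpha_k\big(r(s_k,a_k)+\gamma V_k(s_k')\big),\tag{1}$$
where $V_k(s)=\max_aQ_k(s,a)$ and $\alpha_k\in[0,1]$ is the stepsize.

Chen, Maguluri and Zubeldia (2023) developed concentration bounds for contractive SA with two useful features. The bounds are *maximal*: they hold for all $k\ge K$ simultaneously. Their stepsizes also do not depend on the failure probability $\delta$, so they describe the entire tail. For Q-learning with i.i.d. samples, each pair being drawn with probability at least $\mu$, their result is
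$$\|Q_k-Q^*\|_\infty^2\lesssim\frac{H^5\log(SA)}{\mu^3k}\Big[1+\log\frac1\delta+\log\frac{k+1}{\sqrt K}\Big]\quad\text{for all }k\ge K,$$
apart from a transient term.

Li et al. (2024) showed that the correct power of $H$ for Q-learning is four, up to logarithmic factors, whereas the minimax power is three (Azar et al., 2013). This does not determine the best concentration bound, because the confidence level, the dimension and the length of the time window all enter through those logarithms. We ask which of them must be multiplied by $H^4$. Our contributions are as follows, and Table 1 compares them with earlier bounds.

- *A Sharp Maximal Bound.* With a rescaled linear stepsize, $H^4$ multiplies only $\log A$. The terms $\log(1/\delta)$, $\log S$ and $\log\log(ek/K)$ are multiplied by $H^3$. The bound has no burn-in and no further logarithmic factors.
- *An Impossibility Result for All Stepsizes.* We construct one MDP on which every deterministic stepsize sequence incurs the $H^4\log A$ term with constant probability. To our knowledge, this is the first lower bound for Q-learning that covers arbitrary sequences and identifies the dependence on $A$.
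- *The Exact Order of the Sample Complexity.* The remaining term is necessary for every estimator. Together, these results determine the sample complexity of Q-learning up to universal constants, jointly in $S,A,H,\mu,\epsilon$ and $\delta$.

| Reference | Sampling | Samples $k$ sufficient for error $\epsilon$ |
|---|---|---|
| Chen et al. (2023) | i.i.d. | $H^5\log(SA)\log(k/\delta)/(\mu^3\epsilon^2)$ |
| Li et al. (2024), $\epsilon\le1$ | synchronous | $SAH^4\log^4(k)\log(SAk/\delta)/\epsilon^2$ |
| Peng (2026), $\epsilon\le1$ | trajectory | $H^4L^2/(\mu\epsilon^2)$ plus a hitting-time term |
| This paper | synchronous | $SA\,[H^4\log A+H^3\log(S/\delta)]/\epsilon^2$ |
| This paper (**also necessary**) | i.i.d. | $[H^4\log A+H^3\log(S/\delta)]/(\mu\epsilon^2)$ |

*Table 1: Universal constants are omitted, and $L$ is logarithmic in the problem parameters, including $1/\delta$. Our results cover all $\epsilon$ up to a constant multiple of $H$.*

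### 1.1 Challenges & Our Techniques

A Lyapunov function built from $\|Q_k-Q^*\|_\infty$ takes a maximum over all $SA$ coordinates at every step, although the algorithm maximizes over only $A$ of them. It also charges every step the worst-case variance $H^2$. Our upper bound avoids both losses.

*Step 1: Absorbing the Variance.* We add a small multiple of $Q_k(s,a)^2$ to each coordinate of the error. The update (1) is an average, so the curvature of this term cancels the second-order term in the moment-generating function (MGF). This plays the role of the law of total variance in Azar et al. (2013).

*Step 2: A Linear Recursion for the MGFs.* After exponentiation, a maximum over actions is at most $A$ times their average. Discounting limits the accumulated loss in the exponent to order $H\log A$. Linearizing a Bellman equation by exponentiation is a familiar idea (Todorov, 2006). The scaling of the exponent by $1/\alpha_k$ and the telescoping union bound come from Chen et al. (2023).

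For the lower bound, the difficulty is that an arbitrary stepsize sequence admits neither a steady state nor a Gaussian approximation. We instead bound the error from below, on every sample path, by a maximum of linear forms in independent signs. We then cut the run into about $H$ windows and select the luckiest action in each one.

### 1.2 Related Literature

*Maximal Bounds for SA.* The results of Chen et al. (2023) have been extended to Markovian noise (Qian et al., 2024; Agrawal et al., 2026) and used to study averaged iterates (Khodadadian and Zubeldia, 2025). Chandak (2026) obtains sub-Gaussian tails under multiplicative noise with stepsizes that depend on $\delta$. Pham et al. (2025) obtain iterated-logarithm boundaries for a general class of recursions.

*Upper Bounds for Q-Learning.* The closest work is Li et al. (2024), whose analysis is also presented in the monograph of Y. Chen et al. (2026). Peng (2026) obtains a bound with fewer logarithmic factors along a single trajectory. In these bounds $H^4$ multiplies $\log(1/\delta)$ and $\log S$. Lee (2026) treats overestimation and underestimation separately, as we do. The power $H^3$ can be reached by changing the algorithm, for example through variance reduction (Wainwright, 2019).

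*Lower Bounds.* The overestimation caused by maximizing noisy estimates was identified by Thrun and Schwartz (1993). Li et al. (2024) used it to prove an $H^4$ lower bound, up to logarithms, with two actions and with constant or rescaled linear stepsizes. Our example borrows their device of tied actions at a state that is rarely left, which builds on Azar et al. (2013). Our bound for general estimators adapts standard change-of-measure arguments, and the need for an iterated logarithm in sequential inference goes back to Farrell (1964).

Section 2 states the results, Sections 3–5 prove them, and Section 6 derives the sample complexity.

## 2 Main Results

We work under the following sampling model.

**Assumption 1.** The triples $(s_k,a_k,s_k')$ are i.i.d., with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$, where $\min_{s,a}d(s,a)\ge\mu>0$. The initialization $Q_0$ is deterministic and $\|Q_0\|_\infty\le H$.

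Note that $\mu\le1/(SA)$, and that $\|Q_k\|_\infty\le H$ for all $k$ by induction. Chen et al. (2023) also require $d$ to arise from the unique stationary distribution of a behavior policy. Our upper bound does not need this, and all our hard instances satisfy it.

### 2.1 A Maximal Concentration Bound

**Condition 1.** The stepsizes lie in $(0,1/2]$ and satisfy $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le\mu/(2H)$.

This covers $\alpha_k=\alpha/(k+h)$ with $h\ge2\alpha$ and $\alpha\ge2H/\mu$, which is the threshold on $\alpha$ in Chen et al. (2023). It also covers constant stepsizes, and $\alpha/(k+h)^z$ with $z\in(0,1)$ and $h$ large. Define
$$b_k=\|Q_0-Q^*\|_\infty\prod_{j<k}\Big(1-\frac{\mu\alpha_j}H\Big),\qquad L_k=\log\Big(\frac3\delta\Big(SA+\sum_{j=K}^{k-1}\alpha_j\Big)\Big).$$

**Theorem 1.** *Under Assumption 1 and Condition 1, fix $\delta\in(0,1)$ and $K\ge0$. With probability at least $1-\delta$, for all $k\ge K$ and all $(s,a)$,*
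$$-b_k-23H\sqrt{\alpha_kL_k}\;\le\;Q_k(s,a)-Q^*(s,a)\;\le\;b_k+23H\sqrt{\alpha_k(H\log A+L_k)}.$$

The term $H\log A$ appears only on the side of overestimation, and it is added to $L_k$ rather than multiplied by it.

To read off the rate, take $\alpha_k=2H/(\mu k+4H)$. Then $(\mu/H)\sum_{j<k}\alpha_j\ge2\log(1/(2\alpha_k))$, so $b_k\le8H\alpha_k^2\le3H\sqrt{\alpha_k}$. For $K\ge1$, the theorem gives, with probability at least $1-\delta$,
$$\|Q_k-Q^*\|_\infty\le37\sqrt{\frac{H^4\log A+H^3L_k}{\mu k}}\qquad\text{for all }k\ge K.\tag{2}$$
Here $L_K=\log(3SA/\delta)$, and in general $L_k\le\log\big(6H\log(ek/K)/(\mu\delta)\big)$.

### 2.2 An Impossibility Result for All Stepsizes

For the lower bounds, fix $S\ge3$, $A\ge2$, $\gamma\ge1/2$ and $0<\mu\le1/(SA)$. Let $q=1-\gamma=1/H$.

**Example 1.** Form $G=\lfloor S/3\rfloor$ groups of three states $(s_g^0,s_g^+,s_g^-)$, leaving at most two spare states. Set $d(s,a)=\mu$ for $s\ne s_1^+$, and spread the remaining mass evenly over the actions of $s_1^+$. Let $\nu$ be the state marginal of $d$. Within each group:

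- Every action at $s^0$ has reward $3/4$. It stays with probability $1-q$ and moves to each of $s^+,s^-$ with probability $q/2$.
- Action 1 at $s^+$ stays and has reward $1$. Action 1 at $s^-$ stays and has reward $1/2$.
- Every other action at $s^-$ has reward $0$. It moves to $s^0$ with probability $qA/(2(A-1))\le q$ and otherwise stays.

All remaining pairs have reward $0$ and move to $s'$ with probability proportional to
$$\omega(s')=\nu(s')-\sum_{(s,a)\text{ listed above}}d(s,a)P(s'\mid s,a).$$

Direct computation gives $\omega(s^-_g)=0$ and $\omega>0$ at all other states. The sum of $\omega$ equals the $d$-mass of the remaining pairs. Hence the uniform policy induces an irreducible chain with stationary distribution $\nu$.

Clearly $V^*(s^+)=H$. Given this value, the Bellman equations at $s^0$ and $s^-$ have the unique solution $V^*(s^0)=3H/4$ and $V^*(s^-)=H/2$. Indeed, an action $a\ge2$ at $s^-$ is worth at most $\gamma(H/2+qH/2)\le H/2$. All actions at $s^0$ are optimal.

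**Theorem 2.** *There is a universal constant $c>0$ with the following property. Run (1) on Example 1 from $Q_0\equiv H$. For every $k\ge1$ and every deterministic $\alpha_0,\dots,\alpha_{k-1}\in[0,1]$,*
$$\mathbb P\left(\max_{s,a}\big(Q_k(s,a)-Q^*(s,a)\big)\ge c\min\Big\{H,\sqrt{\frac{H^4\log A}{\mu k}}\Big\}\right)\ge c.$$

The stepsizes need not be monotone, and they may depend on $k$, on the confidence level and on the MDP. The particular initialization is used only when $\mu\sum_{j<k}\alpha_j<H/2$, so that the algorithm has not yet forgotten it. Otherwise the proof applies to every $Q_0\ge Q^*$, including $Q_0=Q^*$.

### 2.3 An Impossibility Result for All Estimators

By an estimator we mean a possibly randomized sequence $\{\widehat Q_k\}$ in which $\widehat Q_k$ uses the first $k$ samples. It may know $r$ and $d$.

**Theorem 3.** *There is a universal constant $c'>0$ with the following property. Let $\delta\le1/4$ and $1\le K\le K'$, and let $\epsilon_k=\sqrt{\Lambda H^3/(\mu k)}$ with $0<\epsilon_K\le H/48$. Suppose that an estimator satisfies*
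$$\mathbb P\big(\|\widehat Q_k-Q^*\|_\infty\le\epsilon_k\text{ for all }k\in[K,K']\big)\ge1-\delta$$
*on every instance with parameters $(S,A,\gamma,\mu)$. Then*
$$\Lambda\ge c'\log\frac{S\log(eK'/K)}\delta.$$

At a fixed time, Theorems 2 and 3 match (2) up to universal constants. Over a time window, they match it up to an additive $\log(1/(\mu SA))$ in $L_k$. This term changes only the constant when $1/\mu$ is polynomial in $SA$.

## 3 Proof of Theorem 1

Fix a sign $\chi\in\{+1,-1\}$ and a parameter $\kappa\in(0,1/(2H)]$, and let $\psi(x)=\chi x+\kappa x^2$. On $[-H,H]$, this function is 2-Lipschitz, and it is decreasing when $\chi=-1$.

### 3.1 Absorbing the Variance

The following deterministic inequality is proved in Appendix A. Its right-hand side has no second-order term in $\lambda$.

**Lemma 1.** *For $x,y\in[-H,H]$, $\alpha\in(0,1/2]$ and $0<\lambda\le\kappa/(8\alpha)$,*
$$\exp\big(\lambda[\psi((1-\alpha)x+\alpha y)-\psi(x)]\big)\le1+\lambda\alpha[\psi(y)-\psi(x)].$$

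### 3.2 A Linear Recursion for the MGFs

Let $\pi^*$ be a deterministic optimal policy. Let $\mathcal A_{+}(s)$ be the set of all actions and $\mathcal A_{-}(s)=\{\pi^*(s)\}$, with sizes $A_+=A$ and $A_-=1$. For a pair $i=(s,a)$, define
$$X_k(i)=\chi\big(Q_k(i)-Q^*(i)\big)-\kappa\big(H^2-Q_k(i)^2\big)-b_k,$$
$$M_k(i)=\exp\big(\lambda_kX_k(i)-2H\log A_\chi\big),\qquad\lambda_k=\frac\kappa{10\alpha_k}.$$
Let $\mathcal F_k$ be generated by the first $k$ samples.

**Proposition 1.** *For each $k$ and $i$ there are deterministic $w_0,w_1,w_2\ge0$, with sum one and $w_1+w_2\le\alpha_kd(i)$, such that*
$$\mathbb E[M_{k+1}(i)\mid\mathcal F_k]\le w_0M_k(i)+w_1\sum_{s'}\frac{P(s'\mid i)}{A_\chi}\sum_{a'\in\mathcal A_\chi(s')}M_k(s',a')+w_2.\tag{3}$$
*Consequently, $\mathbb E[M_k(i)]\le1$ for all $k$ and $i$.*

*Proof.* Write $\eta=\alpha_kd(i)$ and $\rho=\lambda_{k+1}/\lambda_k$. Condition 1 gives $1\le\rho\le1+\eta/(2H)\le5/4$. In particular, $\lambda_{k+1}\le\kappa/(8\alpha_k)$.

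Let $x=Q_k(i)$ and $y(s')=r(i)+\gamma V_k(s')$. We have
$$X_{k+1}(i)-X_k(i)=\psi(Q_{k+1}(i))-\psi(x)+b_k-b_{k+1},$$
and $b_k-b_{k+1}\le\eta(1-\gamma)b_k$. Coordinate $i$ is updated with probability $d(i)$. Lemma 1 and the inequality $1+t\le e^t$ therefore give
$$\log\mathbb E\big[e^{\lambda_{k+1}X_{k+1}(i)}\mid\mathcal F_k\big]\le\lambda_{k+1}\big(X_k(i)+\eta D\big),\tag{4}$$
where $D=\sum_{s'}P(s'\mid i)\psi(y(s'))-\psi(x)+(1-\gamma)b_k$.

Since $y(s')=(1-\gamma)Hr(i)+\gamma V_k(s')$, convexity of the square gives $H^2-y(s')^2\ge\gamma(H^2-V_k(s')^2)$. Together with the Bellman equation, this yields
$$\begin{aligned}D+X_k(i)&=\sum_{s'}P(s'\mid i)\Big[\chi\big(y(s')-Q^*(i)\big)-\kappa\big(H^2-y(s')^2\big)\Big]-\gamma b_k\\&\le\gamma\sum_{s'}P(s'\mid i)\Big[\chi\big(V_k(s')-V^*(s')\big)-\kappa\big(H^2-V_k(s')^2\big)-b_k\Big].\end{aligned}$$
The last bracket is at most $X_k(s',a')$ for some $a'\in\mathcal A_\chi(s')$:

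- If $\chi=+1$, take $a'$ greedy for $Q_k$ and use $V^*(s')\ge Q^*(s',a')$.
- If $\chi=-1$, take $a'=\pi^*(s')$ and use $V_k(s')\ge Q_k(s',a')$ and the fact that $\psi$ is decreasing.

Set $w_0=\rho(1-\eta)$, $w_1=\rho\gamma\eta$ and $w_2=1-w_0-w_1$. The right-hand side of (4) is then at most
$$w_0\lambda_kX_k(i)+w_1\sum_{s'}P(s'\mid i)\max_{a'\in\mathcal A_\chi(s')}\lambda_kX_k(s',a').$$
The bounds on $\rho$ give $w_2=1-\rho(1-\eta/H)\ge\eta/(2H)$ and $w_1+w_2=1-w_0\le\eta$. In particular, $2Hw_2\ge w_1$. Subtracting $2H\log A_\chi$, we obtain
$$\log\mathbb E[M_{k+1}(i)\mid\mathcal F_k]\le w_0\log M_k(i)+w_1\sum_{s'}P(s'\mid i)\log\frac{\max_{a'\in\mathcal A_\chi(s')}M_k(s',a')}{A_\chi}+w_2\log1.$$
The weighted AM–GM inequality now gives (3), after bounding the maximum by the sum. Finally, $X_0\le0$ implies $M_0\le1$, so the last claim follows by induction. ∎

### 3.3 The Maximal Inequality

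Let $\Sigma_k=\sum_iM_k(i)$. By Proposition 1, $\mathbb E\Sigma_k\le SA$ and
$$\mathbb E[\Sigma_{k+1}\mid\mathcal F_k]\le\Sigma_k+U_k,\qquad U_k\ge0,\quad\mathbb EU_k\le\sum_i\alpha_kd(i)=\alpha_k.$$
Stop $\Sigma_k$ at the first time in $[k_1,k_2]$ at which it reaches $x>0$, or at $k_2$ if there is none. Optional stopping and Markov's inequality give
$$\mathbb P\Big(\max_{k_1\le k\le k_2}\Sigma_k\ge x\Big)\le\frac1x\Big(SA+\sum_{j=k_1}^{k_2-1}\alpha_j\Big).\tag{5}$$
Whenever $\Sigma_k<x$, the definition of $M_k$ implies, for all $i$,
$$\chi\big(Q_k(i)-Q^*(i)\big)\le b_k+\kappa H^2+\frac{10\alpha_k}\kappa\big(2H\log A_\chi+\log x\big).\tag{6}$$

For $\ell\ge1$, let block $\ell$ consist of the times $k\ge K$ with $(\ell-1)SA\le\sum_{j=K}^{k-1}\alpha_j<\ell SA$. Under Condition 1 each block is finite and nonempty. Denote its first element by $k_\ell$. For $k$ in block $\ell$, Condition 1 also gives
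$$1\le\alpha_{k_\ell}/\alpha_k\le\exp\big(\mu SA/(2H)\big)\le\sqrt e.$$
Define
$$x_\ell=\frac{4SA\,\ell(\ell+1)}\delta,\qquad v_\ell=\sqrt{10\alpha_{k_\ell}\big(2H\log A_\chi+\log x_\ell\big)}.$$
We claim that, outside an event of probability $\delta/(2\ell(\ell+1))$,
$$\chi\big(Q_k(i)-Q^*(i)\big)\le b_k+4Hv_\ell\quad\text{for all }i\text{ and all }k\text{ in block }\ell.$$
If $v_\ell>1/2$, this holds because the error never exceeds $2H$. Otherwise it follows from (5) and (6) with $x=x_\ell$ and the deterministic choice $\kappa=v_\ell/H$.

The exceptional probabilities sum to $\delta$ over both signs and all blocks. For $k$ in block $\ell$, we have $x_\ell\le(3\ell SA/\delta)^2\le e^{2L_k}$. Therefore
$$4v_\ell\le4\sqrt{20\sqrt e\,\alpha_k(H\log A_\chi+L_k)}\le23\sqrt{\alpha_k(H\log A_\chi+L_k)}.$$
This proves Theorem 1. ∎

## 4 Proof of Theorem 2

We need two facts about independent uniform signs. The first is standard and is proved in Appendix B.

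**Lemma 2.** *Let $T_1,\dots,T_A$ be independent sums of $n\ge1$ independent uniform signs, where $A\ge2$. Then*
$$\theta_n:=\frac1n\mathbb E\max_aT_a\ge\frac1{100}\min\Big\{1,\sqrt{\frac{\log A}n}\Big\}.$$

**Lemma 3** (Khinchin–Kahane inequality; Latała and Oleszkiewicz, 1994). *For finitely many vectors $v_j$ in a normed space and independent uniform signs $\sigma_j$,*
$$\mathbb E\Big\|\sum_j\sigma_jv_j\Big\|^2\le2\Big(\mathbb E\Big\|\sum_j\sigma_jv_j\Big\|\Big)^2.$$

We use only the first group of Example 1 and drop its index. Let $\beta_j=\mu\alpha_j$, so that $\beta_j\le1/6$.

Suppose first that $\sum_{j<k}\beta_j<H/2$. Since $V_j(s^-)\ge Q_j(s^-,1)$, an update of $(s^-,1)$ at time $j$ leaves at least the fraction $1-q\alpha_j$ of its error. Hence
$$Q_k(s^-,1)-\frac H2\ge\frac H2\Big(1-q\sum_{j<k}\alpha_j\mathbf 1\{(s_j,a_j)=(s^-,1)\}\Big).$$
The subtracted term has mean less than $1/2$. By Markov's inequality, the error is at least $H/8$ with probability at least $1/3$. This proves the theorem in this case, so we assume from now on that $\sum_{j<k}\beta_j\ge H/2$.

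### 4.1 A Rademacher Process Below the Error

Let $I_j(a)=\mathbf 1\{(s_j,a_j)=(s^0,a)\}$. For each $j$, draw independently a Bernoulli$(q)$ variable $E_j$ and a uniform sign $\sigma_j$. When $s_j=s^0$, let the next state be $s^0$ if $E_j=0$, and $s^+$ or $s^-$ according to $\sigma_j$ if $E_j=1$. Let $\mathcal G$ be generated by all the $I_j(a)$ and $E_j$. The signs are independent of $\mathcal G$.

For any action sequence $\pi=(\pi_0,\dots,\pi_{k-1})$, define $z_0^\pi=0$ and
$$z_{j+1}^\pi(a)=\big(1-\alpha_jI_j(a)\big)z_j^\pi(a)+\gamma\alpha_jI_j(a)\big[(1-E_j)z_j^\pi(\pi_j)+E_j\sigma_j\big].\tag{7}$$
By induction, $Q_j(s^+,1)\ge H$ and $Q_j(s^-,1)\ge H/2$ for all $j$. Also, $V_j(s^0)\ge Q_j(s^0,\pi_j)$. A second induction, comparing (1) with (7), gives $Q_j(s^0,a)-3H/4\ge(H/4)z_j^\pi(a)$. Thus, on every sample path,
$$Q_k(s^0,1)-Q^*(s^0,1)\ge\frac H4\max_\pi z_k^\pi(1).\tag{8}$$

We represent $z_k^\pi(1)$ by a walker that runs backward in time. The walker starts at action 1 and reads $j=k-1,\dots,0$, using its own independent coins. If it is at action $a$ and $I_j(a)=1$, it *jumps* at $j$ with probability $\alpha_j$. At a jump it dies with probability $1-\gamma$. If it survives, it *exits* and stops when $E_j=1$, and it moves to action $\pi_j$ when $E_j=0$. Unrolling (7) gives
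$$z_k^\pi(1)=\sum_{j<k}c_j^\pi\sigma_j,\qquad c_j^\pi=\mathbb P(\text{the walker exits at }j\mid\mathcal G).\tag{9}$$

### 4.2 Choosing the Actions in Hindsight

Going backward from $k-1$, form $R=\lceil H/2\rceil$ consecutive windows. Close a window $w$ as soon as its mass $\sum_{j\in w}\beta_j$ reaches $1/3$. Each mass then lies in $[1/3,1/2]$. All $R$ windows exist, because $(R-1)/2+1/3\le H/2$.

Set $n=\lceil16\mu k/H^2\rceil$ and $\mathcal J_{w,a}=\{j\in w:I_j(a)E_j=1\}$. Define a score $T_{w,a}$ as follows:

- If $|\mathcal J_{w,a}|\le n$, add the signs indexed by $\mathcal J_{w,a}$ and $n-|\mathcal J_{w,a}|$ fresh independent signs.
- Otherwise, add $n$ fresh independent signs.

Let $\hat a_w$ maximize $T_{w,a}$, with ties broken uniformly and independently. Put $\Pi_j=\hat a_w$ for $j\in w$, and $\Pi_j=1$ outside the windows. Given $\mathcal G$, the scores are i.i.d. with a fixed law. Hence $\Pi$ is independent of $\mathcal G$.

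Run the walker with $\Pi$. Let $\mathcal D$ be the event that it exits in a window $w$ in which it has already jumped, and that $|\mathcal J_{w,\hat a_w}|\le n$. Let $W=\mathbb P(\mathcal D\mid\mathcal G)$.

**Proposition 2.** *We have $\mathbb E[z_k^\Pi(1)\mid\mathcal G]=\theta_nW$ and $\mathbb EW\ge10^{-4}$.*

*Proof.* By (9), the conditional expectation equals $\sum_j\mathbb E[\sigma_j\mathbf 1\{\text{exit at }j\}\mid\mathcal G]$. We separate two kinds of exit.

First, $j$ may lie outside the windows, or be the walker's first jump in its window. Such an exit is determined by $\mathcal G$, the coins, and the choices $\hat a_{w'}$ for windows lying entirely after $j$. These are jointly independent of $\sigma_j$, so the contribution is zero.

Otherwise, the walker has already jumped in the window $w$ containing $j$. It is then at $\hat a_w$, so $j\in\mathcal J_{w,\hat a_w}$. Condition on $\mathcal G$, the coins and $\Pi$, which together determine the walk. If $|\mathcal J_{w,\hat a_w}|>n$, then $\sigma_j$ enters no score and has conditional mean zero. If $|\mathcal J_{w,\hat a_w}|\le n$, then $\sigma_j$ is one of the $n$ exchangeable terms of the winning score. By symmetry among the actions, its conditional mean is $\theta_n$. This proves the identity.

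To bound $\mathbb EW=\mathbb P(\mathcal D)$, we may fix $\Pi$, since it is independent of $\mathcal G$ and the coins. A running walker then jumps at $j$ with probability $\beta_j$, whatever its position and history. Each jump stops it with probability $1-\gamma^2\le2q$. It therefore reaches any given window with probability at least $1-q(R-1)\ge1/2$.

Call a window *short* if it has at most $4k/H$ indices. At least $R/2\ge H/4$ windows are short. For $j<i$ in a short window $w$, let $\mathcal D_{i,j}$ be the event that the walker reaches $w$, makes its first two jumps there at $i$ and $j$, and exits at $j$. These events are disjoint. Since $\prod_{t\in w}(1-\beta_t)\ge1/2$,
$$\mathbb P(\mathcal D_{i,j})\ge\frac12\cdot\frac12\cdot\gamma^2\beta_i\cdot\gamma q\beta_j\ge\frac{q\beta_i\beta_j}{32}.$$

Condition on $\mathcal D_{i,j}$ and on the walker's position when it enters $w$. The index $i$ is not in $\mathcal J_{w,\hat a_w}$, because $E_i=0$. Each index $t\in w\setminus\{i,j\}$ is either unconstrained or conditioned on the absence of a jump, an event of probability at least $5/6$. So it lies in $\mathcal J_{w,\hat a_w}$ with probability at most $2\mu q$. Hence
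$$\mathbb E\big[\,|\mathcal J_{w,\hat a_w}|-1\;\big|\;\mathcal D_{i,j}\big]\le\frac{8\mu k}{H^2}\le\frac n2.$$
Markov's inequality gives $\mathbb P(\mathcal D\mid\mathcal D_{i,j})\ge1/2$.

Finally, a window of mass $\tau\ge1/3$ satisfies $\sum_{j<i}\beta_i\beta_j\ge\tau(\tau-1/6)/2\ge1/36$. Summing over the short windows,
$$\mathbb P(\mathcal D)\ge\frac H4\cdot\frac1{36}\cdot\frac q{64}=\frac1{9216}.\qquad∎$$

### 4.3 Completing the Proof

Let $Z=\max_\pi|z_k^\pi(1)|$. By (9), given $\mathcal G$, this is the $\ell_\infty$-norm of $\sum_j\sigma_j(c_j^\pi)_\pi$. Proposition 2 gives $\mathbb E[Z\mid\mathcal G]\ge\theta_nW$. By Lemma 3 and the Paley–Zygmund inequality,
$$\mathbb P\big(Z\ge\theta_nW/2\mid\mathcal G\big)\ge1/8.$$
Reversing all signs negates every $z_k^\pi(1)$. It follows that
$$\mathbb P\Big(\max_\pi z_k^\pi(1)\ge\theta_nW/2\;\Big|\;\mathcal G\Big)\ge1/16.$$

Let $p=1/20000$. Since $0\le W\le1$ and $\mathbb EW\ge2p$, we have $\mathbb P(W\ge p)\ge p$. By (8), the error at $(s^0,1)$ is at least $pH\theta_n/8$ with probability at least $p/16$. Because $n\le\max\{1,32\mu k/H^2\}$, Lemma 2 gives
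$$H\theta_n\ge\frac1{600}\min\Big\{H,\sqrt{\frac{H^4\log A}{\mu k}}\Big\}.$$
This proves Theorem 2. ∎

## 5 Proof of Theorem 3

We perturb Example 1 in one group $g$ by a parameter $\vartheta\in(0,1]$. Action 1 at $s_g^0$ now moves to $s_g^\pm$ with probability $q(1\pm\vartheta)/2$, and action 2 does so with probability $q(1\mp\vartheta)/2$. The chain induced by the uniform policy is unchanged, so $d$ remains stationary.

As before, $V^*(s_g^+)=H$ and $V^*(s_g^-)=H/2$. The Bellman equation at $s_g^0$ gives
$$Q^*(s_g^0,1)=\frac{3H}4+\frac{\gamma\vartheta H}{4(1+\gamma)}.$$
For $g'\ne g$, we still have $Q^*(s_{g'}^0,1)=3H/4$.

Let $k_t=16^tK$ for $0\le t<m$, where $m=1+\lfloor\log_{16}(K'/K)\rfloor$. Let instance $(g,t)$ be the perturbation of group $g$ that raises $Q^*(s_g^0,1)$ by $4\epsilon_{k_t}$. Its parameter satisfies $\vartheta\le48\epsilon_{k_t}/H\le1$. Denote its law by $\mathbb P_{g,t}$, and the law of Example 1 by $\mathbb P_0$. On the first $k_t$ samples, bounding the divergence of each biased coin by its $\chi^2$-divergence gives
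$$\mathrm{KL}(\mathbb P_{g,t}\,\|\,\mathbb P_0)\le2\mu q\vartheta^2k_t\le4608\Lambda.$$

Let $\mathcal E_{g,t}$ be the event that, for every $u\le t$, the estimate $\widehat Q_{k_u}$ is within $\epsilon_{k_u}$ of the optimal Q-function of instance $(g,t)$. This event uses only the first $k_t$ samples, and $\mathbb P_{g,t}(\mathcal E_{g,t})\ge1-\delta$.

On $\mathcal E_{g,t}$, the quantity $\widehat Q_{k_t}(s_g^0,1)-3H/4$ is at least $3\epsilon_{k_t}$. On any other $\mathcal E_{g',t'}$ with $t'\ge t$, it is at most $2\epsilon_{k_t}$. The events are therefore disjoint, and each of them is a failure on Example 1. Consequently, some $(g,t)$ satisfies $\mathbb P_0(\mathcal E_{g,t})\le\delta/(Gm)$.

The data-processing inequality and $\delta\le1/4$ now give
$$4608\Lambda\ge(1-\delta)\log\frac{Gm}\delta-\log2\ge\frac14\log\frac{Gm}\delta.$$
The theorem follows from $G\ge S/5$, $m\ge\frac14\log(eK'/K)$ and $Gm/\delta\ge4$. ∎

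## 6 Applications

### 6.1 The Sample Complexity of Q-Learning

Fix $(S,A,\gamma,\mu)$ as in Section 2.2. Let $N(\epsilon,\delta)$ be the least $k$ for which some deterministic stepsize sequence in $[0,1]$ guarantees $\mathbb P(\|Q_k-Q^*\|_\infty>\epsilon)\le\delta$ for all instances and initializations allowed by Assumption 1.

**Corollary 1.** *There is a universal $c_0>0$ such that, for all $\epsilon\in(0,c_0H]$ and $\delta\in(0,c_0]$,*
$$N(\epsilon,\delta)=\Theta\left(\frac{H^4\log A+H^3\log(S/\delta)}{\mu\epsilon^2}\right),$$
*with universal implied constants. The sequence $\alpha_k=2H/(\mu k+4H)$ attains this order for all such $\epsilon$ and $\delta$ simultaneously.*

*Proof.* The upper bound is (2) with $K=k$. For the lower bound, take $c_0<\min\{c,1/48\}$ and suppose that $k$ samples suffice. Clearly $k\ge1$. Theorem 2 forces $c^2H^4\log A\le\mu k\epsilon^2$. Theorem 3, with $K=K'=k$ and $\Lambda=\mu k\epsilon^2/H^3$, forces $c'H^3\log(S/\delta)\le\mu k\epsilon^2$. ∎

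Two consequences follow. Tuning the stepsizes to the accuracy or the confidence level saves at most a constant factor. Moreover, when $\log(S/\delta)\ge H\log A$, Theorem 3 shows that no estimator improves on Q-learning by more than a constant factor in the worst case.

### 6.2 Synchronous Q-Learning

In synchronous Q-learning, every pair is updated at each iteration with its own sample. The proof of Proposition 1 considers one coordinate at a time, so it applies unchanged with $d(i)=\mu=1$. Apply Markov's inequality to $\Sigma_k$ with $x=2SA/\delta$, and choose $\kappa$ as in Section 3.3. For each fixed $k$, with probability at least $1-\delta$,
$$\|Q_k-Q^*\|_\infty\le b_k+4H\sqrt{10\alpha_k\big(2H\log A+\log(2SA/\delta)\big)}.$$
With $\alpha_k=2H/(k+4H)$, it follows that $O\big([H^4\log A+H^3\log(2S/\delta)]/\epsilon^2\big)$ iterations suffice for every $\epsilon\le H$. Compared with Li et al. (2024, Theorem 2), this removes the factor $\log^4k$, the restriction $\epsilon\le1$, and a factor of $H$ in front of $\log(S/\delta)$.

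## 7 Conclusion

We have determined the worst-case sample complexity of Q-learning under i.i.d. sampling, up to universal constants. The maximization over actions costs $H^4\log A$ under every deterministic stepsize sequence. The confidence level, the number of states and uniformity in time each enter with coefficient $H^3$.

*Future Work.* Our upper bound uses the independence of the sampled pair from the past, so extending it to a single Markovian trajectory needs a further idea. Theorem 2 starts from an optimistic initialization and does not cover stepsizes that depend on visit counts or other data. The constants in the lower bounds are far from optimized.

# Appendices

## A Proof of Lemma 1

Let $\xi=\psi((1-\alpha)x+\alpha y)-\psi(x)$. Since $\psi$ is quadratic,
$$\xi=\alpha[\psi(y)-\psi(x)]-\kappa\alpha(1-\alpha)(y-x)^2.$$
Since $\psi$ is 2-Lipschitz, $|\xi|\le2\alpha|y-x|$. Thus $\lambda|\xi|\le1/4$, and
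$$\lambda^2\xi^2\le4\lambda^2\alpha^2(y-x)^2\le\lambda\kappa\alpha(1-\alpha)(y-x)^2.$$
Substituting both displays into $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2\xi^2$ proves the lemma. ∎

## B Proof of Lemma 2

We use the blocking argument of Montgomery-Smith (1990). A sum $B$ of $t$ independent signs has $\mathbb EB^2=t$ and $\mathbb EB^4\le3t^2$. By the Paley–Zygmund inequality and symmetry, $\mathbb P(B\ge\sqrt t/2)\ge3/32>1/11$.

Let $m=\min\{n,\lceil\log A/\log11\rceil\}$. Split the $n$ signs of $T_a$ into $m$ blocks, each of size at least $n/(2m)$. Requiring every block sum to be at least half the square root of its size gives
$$\mathbb P\big(T_a\ge\sqrt{nm/8}\big)\ge11^{-m}\ge\frac1{11A}.$$
By Jensen's inequality in $T_1$, followed by independence,
$$\mathbb E\max_aT_a\ge\mathbb E\max\{0,T_2,\dots,T_A\}\ge\big(1-e^{-1/22}\big)\sqrt{nm/8}.$$
The lemma follows from $m/n\ge\min\{1,(\log A)/n\}/\log11$ and $(1-e^{-1/22})/\sqrt{8\log11}>1/100$. ∎
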